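\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\ind}{{\mathbb{I}}}
\newcommand{\hE}{\widehat{Err}}
\newcommand{\hm}{\widehat{\mu}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\ve}{\varepsilon}

\newtheorem{Th}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}

\begin{document}
\begin{center}
{\LARGE\bf Exact conditions for strong consistency\\[0.2cm]
of the MDR-EFE method\\[0.3cm] with stratified samples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip0.5cm

Bulinski and Kozhevin found a criterion of strong consistency for the cross-validation estimate of prediction error in a stratified sample. Their result concerns a binary response, a fixed finite set of factor values and a fixed number of folds. We remove these restrictions and treat a growing family of collections of factors simultaneously. For each law of the data, a single series decides whether the approximation underlying the criterion holds for all prediction algorithms. The series involves the size $m$ of a fold and the probability that a new observation differs from all those in a fold. For the MDR algorithm with $K$ folds we show that overestimation of the error has worst-case exponential rate $m\log K$, whereas the rate for underestimation is at least proportional to the size of a whole stratum. An application to the selection of relevant factors is given.

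\section{Introduction}

In genetic association studies one looks for a few factors that influence a response among a very large number of candidates. The {\it multifactor dimensionality reduction} (MDR) method of Ritchie et al.\ \cite{Ritchie} fits a prediction rule to each collection of factors, estimates its error by cross-validation and selects the collection with the smallest estimate. To justify this procedure one has to control all the estimates at once.

We fix some notation. Let $X=(X_1,X_2,\ldots)$ be a finite or infinite sequence of real random factors. The response $Y$ takes values in a finite set $\mathbb{Y}\subset\mathbb{R}$ with at least two points, each having positive probability. A {\it collection} is a finite nonempty set $\alpha$ of indices, and $X_\alpha:=(X_i)_{i\in\alpha}$. Given a {\it penalty function} $\psi\colon\mathbb{Y}\to\mathbb{R}_+$, the error of a Borel function $f\colon\mathbb{R}^\alpha\to\mathbb{Y}$ is
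$$
Err(f):=\e|Y-f(X_\alpha)|\psi(Y)=\sum_{y\in\mathbb{Y}}w_y\int|y-f|\,d\mu^y_\alpha ,
$$
where $w_y:=\psi(y)\p(Y=y)$ and $\mu^y_\alpha$ is the law of $X_\alpha$ given $Y=y$. The choice $\psi(y)=1/\p(Y=y)$ of \cite{Velez} gives $w_y=1$.

The approach based on estimating this error function is called MDR-EFE. For i.i.d.\ observations a criterion of strong consistency was proved by Bulinski \cite{B12} and a central limit theorem in \cite{B13}. A nonbinary response is treated in \cite{BR}, models with continuous factors in \cite{Rak} and forward selection in \cite{B24}. Bulinski and Kozhevin \cite{BK} considered stratified samples, in which the numbers of cases and controls are prescribed. In their setting $\mathbb{Y}=\{-1,1\}$, the vector $X$ ranges over a finite set $\mathbb{X}$, the number $K$ of folds is fixed and the share of cases tends to a number in $(0,1)$. Suppose that the rules $f_1,\ldots,f_K$ fitted during cross-validation converge a.s.\ to $f$ on a nonempty set $U\subset\mathbb{X}$, and that $\psi$ and the law of $Y$ are estimated consistently. Theorem~1 of \cite{BK} states that the error estimate tends to $Err(f)$ a.s.\ if and only if
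\begin{equation}\label{BK}
\sum_{k=1}^K\sum_{x\in\mathbb{X}\setminus U}f(x)\ind\{f_k(x)\ne f(x)\}L(x)\to0\quad\text{a.s.},
\end{equation}
where $L(x):=\psi(1)\p(X=x,Y=1)-\psi(-1)\p(X=x,Y=-1)$.

We determine how far this theorem extends. Condition \eqref{BK} says that the mean true error of the fitted rules tends to $Err(f)$. The criterion therefore holds whenever the estimate and this mean error approach each other. Our Theorem~\ref{main} gives a necessary and sufficient condition for this to happen for all algorithms, uniformly over a subexponential number of collections. The factors may have any law, the strata may have different orders of magnitude, $K$ may vary freely, and no convergence of the fitted rules is assumed. Theorems~\ref{mdr} and \ref{sharp} find the larger range available to the MDR algorithm itself.

Several general results on cross-validation are close to ours. The comparison with a single hold-out set in Lemma~\ref{upper}(a) is due to Blum, Kalai and Langford \cite{BKL}. Exponential bounds under a Vapnik--Chervonenkis assumption were obtained by Cornec \cite{Cornec}. Kearns and Ron \cite{KR} used the parity of a sample to defeat the leave-one-out estimate, and our proof of necessity develops that idea. The harmful effect of ties on leave-one-out for majority and histogram rules is classical, see \cite{DW} and \cite[Ch.~24]{DGL}. Nachum, Urbanke and Weinberger \cite{NUW,NUW2} study the mean squared error of $K$-fold cross-validation for the majority rule, and \cite{NUW} also gives algorithms for which it has the hold-out order. To our knowledge, neither a characterization for a given law nor the rate $m\log K$ has been obtained before.

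The paper is arranged in the following way. Section~2 contains two lemmas about a single stratum. In Section~3 we prove the main result, derive Theorem~1 of \cite{BK} from it and discuss special cases. Section~4 deals with the MDR algorithm, the selection of factors and the XOR-model.

\section{Auxiliary results}

Let $\eta_1,\ldots,\eta_\nu$ be i.i.d.\ vectors with law $\mu$ on $\mathbb{R}^r$, and let $1\le K\le\nu$. Set $m:=[\nu/K]$, where $[\cdot]$ is the integer part. As in \cite{BK}, the sample is cut into $K$ consecutive {\it folds} of sizes $s_1=\ldots=s_{K-1}=m$ and $s_K=\nu-(K-1)m$. Thus $s_k\ge m$ and $Km\le\nu\le2Km$. Denote by $\hm_k$ the empirical measure of the $k$th fold, and put $p(x):=\mu(\{x\})$, $\hp_k(x):=\hm_k(\{x\})$.

We use the bounded differences inequality \cite{McD} in the following form. If replacing one observation changes $F=F(\eta_1,\ldots,\eta_\nu)$ by at most $h/(Km)$, then
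\begin{equation}\label{bd}
\p\big(\pm(F-\e F)\ge t\big)\le\exp\{-t^2\nu/(2h^2)\},\quad t>0,
\end{equation}
for either sign. Introduce
$$
\tau_m(\mu):=\int(1-p(x))^m\,\mu(dx).
$$
This is the probability that a new observation differs from each of $m$ earlier ones, i.e.\ the expected {\it missing mass} of Good \cite{Good}.

\begin{Lemma}\label{upper}
Let $g_1,\ldots,g_K\colon\mathbb{R}^r\to[0,1]$ be measurable random functions, let $t>0$, and set $D:=K^{-1}\sum_k\int g_k\,d(\hm_k-\mu)$.

{\rm(a)} If each $g_k$ is determined by data independent of the $k$th fold, then $\p(|D|\ge t)\le2e^{-2t^2m}$.

{\rm(b)} There is $\ve(t)>0$, depending only on $t$, such that $\tau_m(\mu)<\ve(t)$ implies $\p(|D|\ge t)\le e^{-t^2\nu/8}$. Here the $g_k$ may depend on the sample in any way.
\end{Lemma}

{\it Proof}. (a) Conditioning on $g_k$ and applying Hoeffding's lemma \cite{Hoef}, we get $\e\exp\{\lambda\int g_k\,d(\hm_k-\mu)\}\le e^{\lambda^2/(8m)}$ for real $\lambda$. By convexity $\e e^{\lambda D}$ obeys the same bound. Apply Markov's inequality with $\lambda=\pm4mt$.

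(b) Put $V_k:=\sup_B|\hm_k(B)-\mu(B)|$, the supremum being over Borel sets, and $V:=K^{-1}\sum_kV_k$. Then $|D|\le V$. Let $A:=16/t^2$ and $E:=\{x\colon p(x)<A/m,\ p(x)\le1/2\}$. Passing to complements, we may restrict the supremum to sets containing no atom of mass greater than $1/2$. Hence
$$
V_k\le\sum_{x\colon p(x)\ge A/m}|\hp_k(x)-p(x)|+\hm_k(E)+\mu(E).
$$
For the atoms in this sum,
\begin{equation}\label{heavy}
\e|\hp_k(x)-p(x)|\le\sqrt{p(x)/m}\le p(x)/\sqrt A .
\end{equation}
Since $1-p\ge4^{-p}$ on $[0,1/2]$, we have $\mu(E)\le4^A\tau_m(\mu)$. Thus $\e V\le t/2$ if $\tau_m(\mu)<\ve(t):=4^{-A}t/8$. Now use \eqref{bd} for $V$ with $h=1$. $\square$

\vskip0.2cm
The next lemma goes in the opposite direction. When the missing mass is not small, a short list of residues identifies a set which is overrepresented in a fold.

\begin{Lemma}\label{lower}
For each $\ve\in(0,1)$ there are $q\in\mathbb{N}$ and $c>0$, depending only on $\ve$, with the following property. If $\tau_m(\mu)\ge\ve$, then there exist nonrandom disjoint Borel sets $C_1,\ldots,C_d$ such that $q^d\le qe^{\ve m}$ and
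\begin{equation}\label{gain}
\p\Big(\frac1K\sum_{k=1}^K\big(\hm_k(B_k)-\mu(B_k)\big)<c\Big)\le e^{-c\nu}.
\end{equation}
Here $B_k:=\varnothing$ if $s_k>m$. If $s_k=m$, then $B_k$ is the union of those $C_i$ for which the number $Z_{k,i}$ of points of the $k$th fold in $C_i$ is not divisible by $q$.
\end{Lemma}

{\it Proof}. Set $A:=\log(2/\ve)$, $q:=\lceil1+4A/\ve\rceil\ge4$ and $\delta:=\ve/\log q<\ve$. Define $\rho\in(0,1)$ by $(1-\rho)^m=\ve/2$. Then
$$
1/(2m)\le1-2^{-1/m}\le\rho\le A/m .
$$
The set $E:=\{x\colon p(x)\le\rho\}$ satisfies $\ve\le\tau_m(\mu)\le\mu(E)+\ve/2$, so $\mu(E)\ge\ve/2$.

We partition $E$ into finitely many sets of mass at most $\rho$. To do so, take finitely many atoms as singletons until the other atoms in $E$ have total mass at most $\rho$, put those in one set, and cut the nonatomic remainder into small pieces. As long as two sets have mass at most $\rho/2$, merge them. In the end all the sets but at most one have mass greater than $1/(4m)$. Let $C_1,\ldots,C_d$ be the $\lceil\delta m\rceil$ heaviest sets, or all of them if there are fewer, and write $p_i:=\mu(C_i)$. The sum of the $p_i$ is at least $\ve/2$ if no set was discarded, and at least $\delta/4$ otherwise. In both cases
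$$
\sum_ip_i\ge\delta/4,\qquad q^d\le q^{\delta m+1}=qe^{\ve m}.
$$

If $s_k=m$, then $B_k$ contains every $C_i$ with $0<Z_{k,i}<q$ and no $C_i$ with $Z_{k,i}=0$. So the average in \eqref{gain} is at least
$$
H:=\frac1K\sum_{k\colon s_k=m}\ \sum_{i=1}^d\Big(\frac{Z_{k,i}}m\ind\{Z_{k,i}<q\}-p_i\ind\{Z_{k,i}>0\}\Big).
$$
Let $W_i$ be binomial with parameters $m-1$ and $p_i$. The mean of the expression in brackets equals
$$
p_i\big((1-p_i)^m-\p(W_i\ge q-1)\big)\ge p_i\Big(\frac\ve2-\frac A{q-1}\Big)\ge\frac{p_i\ve}4 .
$$
At least $K/2$ folds have size $m$, whence $\e H\ge\delta\ve/32$. Each expression in brackets lies in $[-A/m,q/m]$, and replacing one observation affects at most two of them. Inequality \eqref{bd} with $h=2(q+A)$ and $t=\delta\ve/64$ gives \eqref{gain}. $\square$

\section{The main result and discussion}

Let $(X^1,Y^1),(X^2,Y^2),\ldots$ be independent copies of $(X,Y)$. Denote by $\eta^y_i$ the factor vector of the $i$th observation with response $y$. Given all the responses, the $\eta^y_i$ are independent, and $\eta_i^y$ has the law of $X$ given $Y=y$. Hence the same is true unconditionally, and the array $(\eta^y_i)$ is independent of the responses (cf.\ Lemma~1 of \cite{BK}).

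The {\it stratified sample} of size $N=\sum_yN_y$ consists of the strata $\eta^y_1,\ldots,\eta^y_{N_y}$, $y\in\mathbb{Y}$. Here $N$ runs over an infinite subset of $\mathbb{N}$. The numbers $N_y$ and $K$ are nonrandom functions of $N$ with $1\le K\le N_*:=\min_yN_y$. Set $m_y:=[N_y/K]$ and $m_*:=\min_ym_y$. Each stratum is divided as in Section~2, and the $k$th fold of the sample is the union of the $k$th folds of the strata. For each $N$ we are given a nonrandom family $\mathcal{M}_N$ of $M_N\ge1$ collections. Let $\hm^y_{\alpha,k}$ be the empirical law of the coordinates $\alpha$ in the $k$th fold of stratum $y$. Dependence on $N$ is often omitted, and all limits are taken as $N\to\infty$.

Fix a $\sigma$-algebra $\mathcal{G}$ independent of the array $(\eta^y_i)$. It may contain the responses and an independent sample, so both estimates of $\p(Y=y)$ proposed in Remark~4 of \cite{BK} are allowed. A {\it prediction algorithm} provides, for all $N$, $\alpha\in\mathcal{M}_N$ and $k\le K$, a measurable random function $f_{\alpha,k}\colon\mathbb{R}^\alpha\to\mathbb{Y}$ determined by $\mathcal{G}$ and the observations outside the $k$th fold. Put
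$$
\hE_\alpha:=\frac1K\sum_{k=1}^K\sum_{y\in\mathbb{Y}}\hw_{y,k}\int|y-f_{\alpha,k}|\,d\hm^y_{\alpha,k},
\qquad
R_\alpha:=\frac1K\sum_{k=1}^KErr(f_{\alpha,k}),
$$
and $\Delta_N:=\max_{\alpha\in\mathcal{M}_N}|\hE_\alpha-R_\alpha|$. The weights $\hw_{y,k}$ estimate $w_y$. For a binary response, when $\hw_{y,k}$ is the product of estimates of $\psi(y)$ and $\p(Y=y)$, the statistic $\hE_\alpha$ is exactly that of \cite{BK}. We assume that
\begin{equation}\label{W}
\max_{y,k}|\hw_{y,k}-w_y|\to0\quad\text{a.s.},
\end{equation}
\begin{equation}\label{S}
\log(NM_N)=o(N_*).
\end{equation}
Finally, writing $\sharp$ for cardinality, let
$$
M^y_N(\ve):=\sharp\{\alpha\in\mathcal{M}_N\colon\tau_{m_y}(\mu^y_\alpha)\ge\ve\}.
$$

\begin{Th}\label{main}
Let \eqref{W} and \eqref{S} hold. Then $\Delta_N\to0$ a.s.\ for every prediction algorithm if and only if
\begin{equation}\label{series}
\sum_N\ \sum_{y\colon\psi(y)>0}M^y_N(\ve)\,e^{-\ve m_y}<\infty\quad\text{for every }\ve>0 .
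\end{equation}
Under \eqref{series}, for any algorithm and any Borel functions $f_\alpha\colon\mathbb{R}^\alpha\to\mathbb{Y}$, which may depend on $N$, the relation
\begin{equation}\label{cons}
\max_{\alpha\in\mathcal{M}_N}|\hE_\alpha-Err(f_\alpha)|\to0\quad\text{a.s.}
\end{equation}
is equivalent to
\begin{equation}\label{crit}
\max_{\alpha\in\mathcal{M}_N}\Big|\frac1K\sum_{k=1}^K\big(Err(f_{\alpha,k})-Err(f_\alpha)\big)\Big|\to0\quad\text{a.s.}
\end{equation}
If \eqref{series} fails, there are $\kappa>0$ and a nonrandomized algorithm, invariant under reordering of the training observations, such that
\begin{equation}\label{fail}
\limsup_{N\to\infty}\max_{\alpha\in\mathcal{M}_N}(R_\alpha-\hE_\alpha)\ge\kappa\quad\text{a.s.}
\end{equation}
\end{Th}

{\it Proof}. Let $\ell$ be the diameter of $\mathbb{Y}$ and set
$$
D^y_\alpha:=\frac1K\sum_{k=1}^K\int\frac{|y-f_{\alpha,k}|}{\ell}\,d(\hm^y_{\alpha,k}-\mu^y_\alpha).
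$$
By \eqref{W},
\begin{equation}\label{red}
\max_{\alpha\in\mathcal{M}_N}\Big|\hE_\alpha-R_\alpha-\ell\sum_yw_yD^y_\alpha\Big|\le\ell\sum_y\max_k|\hw_{y,k}-w_y|\to0\quad\text{a.s.}
\end{equation}
Condition \eqref{S} implies that
\begin{equation}\label{sum}
\sum_NM_Ne^{-cN_*}<\infty\quad\text{for every }c>0 .
\end{equation}

Suppose that \eqref{series} holds. Fix $t>0$ and $y$ with $\psi(y)>0$, and take $\ve:=\min\{\ve(t),2t^2\}$. Apply Lemma~\ref{upper}(b) to the collections with $\tau_{m_y}(\mu^y_\alpha)<\ve$ and Lemma~\ref{upper}(a) to the others. This yields
\begin{equation}\label{union}
\p\Big(\max_{\alpha\in\mathcal{M}_N}|D^y_\alpha|\ge t\Big)\le M_Ne^{-t^2N_y/8}+2M^y_N(\ve)e^{-\ve m_y}.
\end{equation}
The right-hand side is summable in $N$. The Borel--Cantelli lemma and \eqref{red} give $\Delta_N\to0$ a.s. The equivalence of \eqref{cons} and \eqref{crit} follows from the triangle inequality.

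Now suppose that \eqref{series} fails. Its terms increase as $\ve$ decreases, so we can fix $\ve\in(0,1)$ and $y$ with $\psi(y)>0$ such that $\sum_NM^y_N(\ve)e^{-\ve m_y}=\infty$. Let $\mathcal{I}$ be the set of pairs $(N,\alpha)$ with $\alpha\in\mathcal{M}_N$ and $\tau_{m_y}(\mu^y_\alpha)\ge\ve$. For each such pair Lemma~\ref{lower} provides sets $C_1,\ldots,C_d\subset\mathbb{R}^\alpha$, where $d=d(N,\alpha)$, and random sets $B_k$. The constants $q$ and $c$ are common to all pairs. By \eqref{gain} and \eqref{sum}, almost surely
\begin{equation}\label{gain2}
\frac1K\sum_{k=1}^K\big(\hm^y_{\alpha,k}(B_k)-\mu^y_\alpha(B_k)\big)\ge c\quad\text{for all but finitely many }(N,\alpha)\in\mathcal{I}.
\end{equation}

The algorithm will try to recover $B_k$ without seeing the $k$th fold. Fix $y'\in\mathbb{Y}\setminus\{y\}$ and, for each $(N,\alpha)\in\mathcal{I}$, a vector $v=v(N,\alpha)\in\{0,\ldots,q-1\}^d$. Suppose that $(N,\alpha)\in\mathcal{I}$ and the training sample has exactly $N_y-m_y$ observations from stratum $y$. Let $T_i$ of them have their coordinates $\alpha$ in $C_i$. Then we predict $y$ on
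$$
\bigcup\{C_i\colon v_i-T_i\not\equiv0\ (\mathrm{mod}\ q)\}
$$
and $y'$ elsewhere. In all other cases we predict $y'$ everywhere.

Call $(N,\alpha)\in\mathcal{I}$ a {\it match} if, for every $i\le d$, the number of points of the whole stratum $y$ in $C_i$ is congruent to $v_i$ modulo $q$. For a match we have $v_i-T_i\equiv Z_{k,i}$, so $f_{\alpha,k}$ equals $y$ on $B_k$ and $y'$ off $B_k$, for every $k$. If the inequality in \eqref{gain2} also holds, then
\begin{equation}\label{match}
\ell D^y_\alpha\le-|y-y'|c .
\end{equation}

We claim that the vectors $v(N,\alpha)$ can be fixed so that a.s.\ there are infinitely many matches. Draw them independently and uniformly on an auxiliary probability space. For each realization of the data the matches are then independent events, with probabilities $q^{-d}\ge q^{-1}e^{-\ve m_y}$. The sum of these probabilities over $\mathcal{I}$ is infinite. By the second Borel--Cantelli lemma infinitely many matches occur with auxiliary probability one. Fubini's theorem now provides a nonrandom array $v(N,\alpha)$ with the claimed property, and we use this array.

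It remains to consider the strata $z\ne y$. The algorithm depends only on stratum $y$. Given that stratum, $D^z_\alpha$ has mean zero and satisfies \eqref{bd} with $h=1$. Hence $\max_\alpha|D^z_\alpha|\to0$ a.s.\ by \eqref{sum}. Each $\mathcal{M}_N$ is finite, so matches occur for arbitrarily large $N$. Relations \eqref{red}, \eqref{gain2} and \eqref{match} give \eqref{fail} with $\kappa=w_y|y-y'|c$. $\square$

\vskip0.2cm
{\bf Remark 1}. Theorem~1 of \cite{BK} is a special case. In its setting $M_N=1$, conditions \eqref{W} and \eqref{S} hold, and $\tau_{m_y}(\mu^y_\alpha)\to0$. Thus \eqref{series} has finitely many nonzero terms. For large $N$ only Lemma~\ref{upper}(b) is used, so the rules may depend on the data in any way, in particular through an arbitrary estimate of the law of $Y$. Moreover,
$$
Err(f_k)-Err(f)=2\sum_{x\in\mathbb{X}}f(x)\ind\{f_k(x)\ne f(x)\}L(x).
$$
If $f_k\to f$ on $U$, the terms with $x\in U$ eventually vanish, and \eqref{crit} becomes \eqref{BK}.

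\vskip0.2cm
{\bf Remark 2}. The necessity in Theorem~\ref{main} refers to the relation $\Delta_N\to0$. The equivalence of \eqref{cons} and \eqref{crit} can break down at the same boundary. Call the following situation the {\it null model}: $\mathbb{Y}=\{-1,1\}$, $X$ is independent of $Y$, and $\hw_{y,k}=w_y=1$. Then $Err(f)=2$ for all $f$, so \eqref{crit} always holds. By \eqref{fail}, in the null model the criterion is valid for all algorithms if and only if \eqref{series} holds.

\vskip0.2cm
{\bf Remark 3}. The requirement $\log M_N=o(N_*)$ cannot be weakened. In the null model let the factors be independent fair signs. Take the collections $\{1\},\ldots,\{M_N\}$ and the rule $f(x)=x$, and let $m_*\to\infty$, so that \eqref{series} holds. The variables $2-\hE_\alpha$ are independent weighted sums of independent fair signs. Suppose that $\log M_N\ge\delta N_*$ along a subsequence, where $0<\delta\le1/4$, and put $j:=[\delta N_*]$. The first $j$ signs of the smallest stratum have weights at least $1/N_*$, and the rest of the sum is symmetric. Hence $\p(2-\hE_\alpha\ge j/N_*)\ge2^{-j-1}$. Along the subsequence $M_N2^{-j}\to\infty$, and therefore $\p(\Delta_N\ge\delta/2)\to1$.

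\vskip0.2cm
For a single collection the answer depends only on whether its conditional laws are discrete.

\begin{Cor}\label{dich}
Let $\mathcal{M}_N=\{\alpha\}$ with $\alpha$ fixed, let $\psi>0$, and suppose that no $\mu^y_\alpha$ is a point mass. Then \eqref{series} holds if and only if both of the following conditions are met:

{\rm(a)} $m_y\to\infty$ for each $y$ such that $\mu^y_\alpha$ is purely atomic;

{\rm(b)} $\sum_Ne^{-\ve m_y}<\infty$ for all $\ve>0$ and each other $y$.
\end{Cor}

{\it Proof}. The numbers $\tau_m(\mu^y_\alpha)$ are positive. By dominated convergence they decrease, as $m\to\infty$, to the mass of the nonatomic part of $\mu^y_\alpha$. If this mass is positive, then $M^y_N(\ve)=1$ for all $N$ and all small $\ve$, which gives (b). Suppose it is zero. If $m_y\to\infty$, then $M^y_N(\ve)=0$ eventually. If $m_y$ is bounded along a subsequence, then for small $\ve$ the terms of \eqref{series} do not tend to zero. $\square$

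\vskip0.2cm
If $N$ runs over all large integers and $m_y$ is nondecreasing, condition (b) is equivalent to $m_y/\log N\to\infty$. Indeed, a convergent series with nonincreasing terms $a_N\ge0$ satisfies $Na_N\to0$, and the converse implication is clear.

\vskip0.2cm
{\bf Example}. Let $\psi>0$ and let each factor take three values, as genotypes do. Let $\mathcal{M}_N$ consist of all $r$-subsets of $\{1,\ldots,n\}$, where $n=n(N)\ge N$ and $1\le r=r(N)<n$. Then $M_N=\binom nr\ge N$, and \eqref{S} means that $\log\binom nr=o(N_*)$. We show that \eqref{series} follows from
\begin{equation}\label{snp}
\min\Big\{3^r,\ \log\binom nr\Big\}=o(N_*/K),
\end{equation}
and is equivalent to \eqref{snp} when the laws $\mu^y_\alpha$ are uniform.

Since $p(1-p)^m\le1/m$, we have $\tau_m(\mu^y_\alpha)\le3^r/m$. Under \eqref{snp}, for each large $N$ either $3^r<\ve m_*$ or $\log M_N\le\ve m_*/3$. In the first case $M^y_N(\ve)=0$, and in the second $M_Ne^{-\ve m_y}\le N^{-2}$. Conversely, suppose that the laws are uniform and that both $3^r$ and $\log M_N$ exceed $\delta m_*$ for some $\delta>0$ and infinitely many $N$. For those $N$ we have $\tau_{m_*}(\mu^y_\alpha)=(1-3^{-r})^{m_*}\ge4^{-1/\delta}$. For small $\ve$ infinitely many terms of \eqref{series} are then at least one. $\square$

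\section{The MDR algorithm and the XOR-model}

In this section $\mathbb{Y}=\{-1,1\}$, $K\ge2$, and every factor takes finitely many values. The values of $X_\alpha$ are called {\it cells}, and no bound on their number is imposed. The weights $\hw_{y,k}$ are assumed nonnegative and $\mathcal{G}$-measurable. Let $I^y_{\alpha,k}(x)$ be the relative frequency of the cell $x$ among the observations of stratum $y$ outside the $k$th fold. The {\it MDR algorithm} is the plug-in rule from the Example in \cite{BK}:
\begin{equation}\label{rule}
f_{\alpha,k}(x)=\begin{cases}1,&\hw_{1,k}I^1_{\alpha,k}(x)>\hw_{-1,k}I^{-1}_{\alpha,k}(x),\\-1,&\text{otherwise}.\end{cases}
\end{equation}
We shall see that for this algorithm the base $e$ in \eqref{series} can be replaced by $K$, and that no such condition is needed to exclude underestimation. The proof uses the following lemma.

\begin{Lemma}\label{pois}
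Let $(Z(x))$ be a multinomial vector with $\nu$ trials and positive probabilities $(p(x))$. For nonincreasing functions $a_x\colon\{-1,0,1,\ldots\}\to[0,1]$ set
$$
\xi_x:=Z(x)a_x(Z(x)-1)-\nu p(x)a_x(Z(x)).
$$
Let $\Theta\ge1$, $\lambda\in(0,1]$ and $\delta>0$ satisfy
\begin{equation}\label{small}
12\lambda\sqrt\Theta\,e^{4\lambda\Theta}\le\delta/2 .
\end{equation}
If $\nu p(x)\le\Theta$ for all $x$ in a set $J$, then
$$
\p\Big(\Big|\sum_{x\in J}\xi_x\Big|\ge\delta\nu\Big)\le2e\sqrt\nu\,e^{-\lambda\delta\nu/2}.
$$
\end{Lemma}

{\it Proof}. First let $Z$ be Poisson with mean $\theta\in(0,\Theta]$, and let $a$ be one of the functions $a_x$. Put $u(z):=a(z-1)-a(z)$, so that $u\ge0$ and $\sum_{z\ge0}u(z)\le1$. The variable
$$
\xi:=Za(Z-1)-\theta a(Z)=(Z-\theta)a(Z)+Zu(Z)
$$
has mean zero. Also $|\xi|\le Z+\theta$ and $\xi^2\le2(Z-\theta)^2+2Z^2u(Z)$. Let $Z'$ be Poisson with mean $\theta':=\theta e^\lambda$, and note that $\theta'-\theta\le2\lambda\theta$ and $\theta'\le3\theta$. The inequality $e^v\le1+v+v^2e^{|v|}/2$ gives
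$$
\log\e e^{\pm\lambda\xi}\le\frac{\lambda^2}2\e\xi^2e^{\lambda(Z+\theta)}
\le\lambda^2e^{3\lambda\theta}\,\e\big[(Z'-\theta)^2+Z'^2u(Z')\big].
$$
By Fourier inversion,
$$
\p(Z'=z)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-\theta'(1-\cos s)}ds\le\frac1{2\pi}\int_{\mathbb{R}}e^{-2\theta's^2/\pi^2}ds\le\frac1{\sqrt{\theta'}} .
$$
Therefore
$$
\e Z'^2u(Z')=\theta'\e u(Z'+1)+\theta'^2\e u(Z'+2)\le\theta'+\theta'^{3/2}\le3\theta+6\theta^{3/2}.
$$
Since $\e(Z'-\theta)^2\le3\theta+4\lambda^2\theta^2$, we conclude that
$$
\log\e e^{\pm\lambda\xi}\le\lambda^2e^{3\lambda\Theta}\theta\sqrt\Theta\,(12+4\lambda\Theta)\le12\lambda^2\theta\sqrt\Theta\,e^{4\lambda\Theta}\le\lambda\theta\delta/2 .
$$
For independent Poisson variables $Z(x)$ with means $\nu p(x)$, Markov's inequality thus bounds the probability in question by $2e^{-\lambda\delta\nu/2}$. The multinomial law arises by conditioning them on $\sum_xZ(x)=\nu$. This event has probability at least $1/(e\sqrt\nu)$. $\square$

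\begin{Th}\label{mdr}
For each $t>0$ there are $C,c>0$, depending only on $t$, such that for the algorithm \eqref{rule} and all $N$, $\alpha$ and $y$,
\begin{equation}\label{tails}
\p(D^y_\alpha\le-t)\le Ce^{-cN_y},\qquad\p(D^y_\alpha\ge t)\le CK^{-cm_y}.
\end{equation}
Consequently, under \eqref{W} and \eqref{S}, for any choice of $K$,
\begin{equation}\label{oneside}
\limsup_{N\to\infty}\max_{\alpha\in\mathcal{M}_N}(R_\alpha-\hE_\alpha)\le0\quad\text{a.s.}
\end{equation}
If in addition
\begin{equation}\label{seriesK}
\sum_N\ \sum_{y\colon\psi(y)>0}M^y_N(\ve)\,K^{-\ve m_y}<\infty\quad\text{for every }\ve>0,
\end{equation}
then $\Delta_N\to0$ a.s., and \eqref{cons} is equivalent to \eqref{crit}.
\end{Th}

{\it Proof}. Fix $\alpha$ and $y$, and condition on $\mathcal{G}$ and on the other stratum. We use the notation of Section~2 for stratum $y$ and consider only cells with $p(x)>0$. Let $Z(x)$ and $Z_k(x)$ count the occurrences of $x$ in the stratum and in its $k$th fold, and write $Z:=(Z(x))$. By \eqref{rule},
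\begin{equation}\label{D}
D:=D^y_\alpha=\frac1K\sum_{k=1}^K\sum_x(\hp_k(x)-p(x))\,g_{k,x}\big(Z(x)-Z_k(x)\big),
\end{equation}
where the $g_{k,x}$ are now nonrandom nonincreasing functions with values in $\{0,1\}$.

We may assume $t\le1$. Put $\delta:=t/10$, $A:=\delta^{-2}$ and $\Lambda:=(A+1)/\delta$. All constants below depend only on $\delta$. Call an event {\it rare} if its probability is at most $Ce^{-c\nu}$. As $m\log K\le\nu$, a rare event has probability at most $CK^{-cm}$. By enlarging $C$ in \eqref{tails} we may suppose that $\nu$ exceeds any given constant.

\vskip0.1cm
{\it Step 1. Heavy cells.} Let $J:=\{x\colon p(x)\le A/m\}$, and let $D_J$ be the part of \eqref{D} with $x\in J$. Then
$$
|D-D_J|\le\frac1K\sum_k\sum_{x\notin J}|\hp_k(x)-p(x)|.
$$
The right-hand side has mean at most $\delta$ by \eqref{heavy}, and it satisfies \eqref{bd} with $h=2$. So the event $|D-D_J|>2\delta$ is rare.

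\vskip0.1cm
{\it Step 2. Averaging over the order of observations.} Define $D'$ as $D_J$ with $\hp_k(x)$ replaced by $\min\{\hp_k(x),\Lambda/m\}$, the argument of $g_{k,x}$ being unchanged. Then
$$
0\le D_J-D'\le Q:=\frac1K\sum_k\sum_{x\in J}(\hp_k(x)-\Lambda/m)_+ .
$$
We have $(v-\Lambda/m)_+\le mv^2/\Lambda$, and $\e\hp_k(x)^2\le p(x)(A+1)/m$ for $x\in J$. Hence $\e Q\le\delta$. Inequality \eqref{bd} with $h=1$ applies to $Q$. It also applies to $\e(Q|Z)$, which is the average of $Q$ over all permutations of the stratum. Thus both variables are at most $2\delta$ outside a rare event.

Given $Z$, the stratum is a uniform random permutation of a fixed list. A transposition changes $Z_k(x)$ for at most four pairs $(k,x)$. Each summand in $KD'$ has absolute value at most $\Lambda/m$, so a transposition changes $D'$ by at most $8\Lambda/(Km)\le16\Lambda/\nu$. We use Maurey's inequality (see \cite{McD}): if a function $F$ of a uniform permutation of $\nu$ objects changes by at most $b$ under each transposition, then $\p(|F-\e F|\ge\delta)\le2\exp\{-\delta^2/(2\nu b^2)\}$. It shows that the event $|D'-\e(D'|Z)|>\delta$ is rare. Combining this with Step~1, we obtain
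\begin{equation}\label{Phi}
|D-\Phi|\le5\delta\ \text{ outside a rare event,}\qquad\text{where }\Phi:=\e(D_J|Z).
\end{equation}

\vskip0.1cm
{\it Step 3. Calculation of $\Phi$.} Fix $x\in J$, a fold $k$ and one position in that fold. For $0\le i\le\nu-1$ choose $i$ of the other positions uniformly at random, and let $W$ be the number of chosen positions outside the fold. Put $b_k(i):=\e g_{k,x}(W)$. This function does not depend on the fixed position. It is nonincreasing, since the random sets can be taken nested. Extend it by $b_k(-1):=b_k(0)$ and $b_k(i):=b_k(\nu-1)$ for $i\ge\nu$.

Write $z:=Z(x)$ and $g:=g_{k,x}(Z(x)-Z_k(x))$. Given $Z$, the fixed position holds the value $x$ with probability $z/\nu$. Hence
$$
\e(\hp_k(x)g\,|\,Z)=\frac z\nu b_k(z-1),\qquad
\e(g\,|\,Z)=\frac z\nu b_k(z-1)+\Big(1-\frac z\nu\Big)b_k(z).
$$
Set $a_x:=K^{-1}\sum_kb_k$ and $u_x(z):=a_x(z-1)-a_x(z)\in[0,1]$, and define $\xi_x$ as in Lemma~\ref{pois}. Then $\Phi=\sum_{x\in J}\varphi_x$, where
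$$
\varphi_x=\frac{\xi_x}\nu-p(x)\frac z\nu u_x(z)=\Big(\frac z\nu-p(x)\Big)a_x(z)+(1-p(x))\frac z\nu u_x(z).
$$
In particular,
\begin{equation}\label{phi}
\frac{\xi_x-p(x)Z(x)}\nu\le\varphi_x\le\frac{\xi_x}\nu,\qquad\varphi_x\ge-\Big|\frac{Z(x)}\nu-p(x)\Big|.
\end{equation}
Also $\e\varphi_x=0$, because $\hp_k(x)$ has mean $p(x)$ and is independent of $Z(x)-Z_k(x)$.

\vskip0.1cm
{\it Step 4. The lower tail.} Let $J_0:=\{x\colon\nu p(x)\le A\}\subset J$. As in Step~1, the sum $\sum_{x\notin J_0}|Z(x)/\nu-p(x)|$ has mean at most $\delta$, and it exceeds $2\delta$ only on a rare event. Apply Lemma~\ref{pois} to $J_0$, with $\Theta=A$ and a constant $\lambda$ satisfying \eqref{small}. It shows that the event $\sum_{x\in J_0}\xi_x\le-\delta\nu$ is rare. Finally, $\sum_{x\in J_0}p(x)Z(x)/\nu\le A/\nu\le\delta$. By \eqref{phi} we have $\Phi\ge-4\delta$ outside a rare event. Together with \eqref{Phi} this proves the first inequality in \eqref{tails}.

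\vskip0.1cm
{\it Step 5. The upper tail.} Choose $K_0$ so that $K^{-1/4}\log K\le\delta/2$ for $K\ge K_0$. For $K<K_0$ the second inequality in \eqref{tails} follows from Lemma~\ref{upper}(a). Let $K\ge K_0$. By \eqref{Phi} it suffices to show that $\p(\Phi>2\delta)\le CK^{-cm}$.

Take $\Theta:=2AK$ and $\lambda:=\log K/(32AK)$. Then $\nu p(x)\le\Theta$ on $J$, and the left-hand side of \eqref{small} is at most $K^{-1/4}\log K$. By \eqref{phi} and Lemma~\ref{pois},
$$
\p(\Phi>\delta)\le2e\sqrt{2Km}\;K^{-\delta m/(64A)}.
$$
Since $K\ge2$, there is a constant $m_0$ such that this is at most $K^{-\delta m/(128A)}$ whenever $m\ge m_0$.

Now let $m<m_0$, and put $J_1:=\{x\in J\colon\nu p(x)\le\sqrt\nu\}$. For large $\nu$ condition \eqref{small} holds with $\Theta=1/\lambda=\sqrt\nu$. Hence
$$
\p\Big(\sum_{x\in J_1}\varphi_x>\delta\Big)\le2e\sqrt\nu\,e^{-\delta\sqrt\nu/2}.
$$
For $x\in J\setminus J_1$, the equality $\e\varphi_x=0$ and \eqref{phi} give
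$$
\e|\varphi_x|=2\e(-\varphi_x)_+\le2\sqrt{p(x)/\nu}\le2p(x)\nu^{-1/4}.
$$
By Markov's inequality $\p(\Phi>2\delta)\le C\nu^{-1/4}\le CK^{-m/(4m_0)}$. This completes the proof of \eqref{tails}.

\vskip0.1cm
Relation \eqref{oneside} follows from the first inequality in \eqref{tails}, together with \eqref{red}, \eqref{sum} and the Borel--Cantelli lemma. For the last assertion repeat the derivation of \eqref{union} with $\ve:=\min\{\ve(t),c\}$, using \eqref{tails} in place of Lemma~\ref{upper}(a). $\square$

\vskip0.2cm
The rate $m\log K$ cannot be improved. The reason is that the two strata may be tied in many cells at once.

\begin{Th}\label{sharp}
Let $N_1=N_{-1}=Km$, where $m=m(N)\to\infty$. Suppose that positive integers $M_N$ satisfy $\sum_NM_NK^{-\ve m}=\infty$ for some $\ve>0$. Then there are a null model, families $\mathcal{M}_N$ of $M_N$ collections and $\kappa>0$ such that for the algorithm \eqref{rule}
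$$
\limsup_{N\to\infty}\max_{\alpha\in\mathcal{M}_N}(\hE_\alpha-R_\alpha)\ge\kappa\quad\text{a.s.}
$$
\end{Th}

{\it Proof}. In the null model $R_\alpha=2$. Consider one factor, and let $Z^y_k(x)$ be the count of the cell $x$ in the $k$th fold of stratum $y$. Suppose that every cell has the same total count in the two strata. Then \eqref{rule} predicts $1$ at $x$ exactly when $Z^1_k(x)<Z^{-1}_k(x)$. It therefore makes $\max\{Z^1_k(x),Z^{-1}_k(x)\}$ mistakes in that cell of the $k$th fold, and
\begin{equation}\label{tie}
\hE_\alpha=2+\frac1{Km}\sum_k\sum_x|Z^1_k(x)-Z^{-1}_k(x)|.
\end{equation}

Choose $\delta\in(0,1)$ with $4\delta\log_2(4e/\delta)\le\ve$. Set $d:=\lceil\delta m\rceil\le m$ and $z:=[K/2]$. Let the factor take each of the values $1,\ldots,d$ with probability $z/(Km)$, and the value $0$ otherwise. Let $E$ be the event that each of $1,\ldots,d$ occurs exactly $z$ times in each stratum. A multinomial law whose means are positive integers attains its maximum at the vector of means, because $j!/i!\ge i^{j-i}$ for $i\ge1$ and $j\ge0$. There are $\binom{Km+d}d$ possible vectors of counts. So, for $m\ge1/\delta$,
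$$
\p(E)\ge\binom{Km+d}d^{-2}\ge(2eK/\delta)^{-4\delta m}\ge K^{-\ve m}.
$$

Given $E$, the two strata are independent and uniformly ordered. For $1\le x\le d$ we have $\e(Z^y_k(x)|E)=z/K\le1/2$ and
$$
\frac12\le\p(Z^y_k(x)=0\,|\,E)\le(1-1/K)^z\le e^{-1/3}<\frac34 .
$$
Hence $\e(|Z^1_k(x)-Z^{-1}_k(x)|\,|\,E)\ge1/4$. Put
$$
V:=\frac1{Km}\sum_k\sum_{x=1}^d|Z^1_k(x)-Z^{-1}_k(x)|.
$$
Then $\e(V|E)\ge d/(4m)$, while $V\le d/m$ on $E$. Thus $\p(V\ge d/(8m)\,|\,E)\ge1/8$. In view of \eqref{tie},
$$
\p(\hE_\alpha-2\ge\delta/8)\ge K^{-\ve m}/8 .
$$

For each $N$ take $M_N$ new factors with the law just described, all factors being independent. Let $\mathcal{M}_N$ consist of the corresponding singletons. The events $\{\hE_\alpha-2\ge\delta/8\}$ are then independent over all pairs $(N,\alpha)$. The second Borel--Cantelli lemma gives the assertion with $\kappa=\delta/8$. $\square$

\vskip0.2cm
{\bf Remark 4}. Let $N_1=N_{-1}=Km$ with $m\to\infty$, and assume \eqref{W} and \eqref{S}. By Theorems~\ref{mdr} and \ref{sharp}, the MDR algorithm satisfies $\Delta_N\to0$ a.s.\ for all laws and all families of $M_N$ collections if and only if $\sum_NM_NK^{-\ve m}<\infty$ for every $\ve>0$. Since $\log N=\log(2Km)=o(m\log K)$, this is equivalent to
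$$
\log M_N=o(m\log K).
$$
For $m=1$ the criterion fails even with one fair binary factor in the null model. The difference between the numbers of ones in the two strata is then a recurrent random walk indexed by $K=2,3,\ldots$. Along its zeros, \eqref{tie} and the strong law of large numbers give $\hE_\alpha\to3$, although $R_\alpha=2$.

\vskip0.2cm
For the selection of factors the one-sided relation \eqref{oneside} is enough, since overestimating the error of a competing collection does no harm. A collection $\alpha^*$ is {\it relevant} if $\p(Y=1|X)=\p(Y=1|X_{\alpha^*})$ a.s. For such a collection set $L(x):=w_1\mu^1_{\alpha^*}(\{x\})-w_{-1}\mu^{-1}_{\alpha^*}(\{x\})$. Let $f^*(x):=1$ if $L(x)>0$ and $f^*(x):=-1$ otherwise. Conditioning on $X$ shows that $f^*$ has the least error among all functions of the factors. Denote by $\widehat\alpha_N$ a minimizer of $\hE_\alpha$ over $\mathcal{M}_N$.

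\begin{Cor}\label{select}
Assume \eqref{W} and \eqref{S}, and let a fixed relevant collection $\alpha^*$ belong to $\mathcal{M}_N$ for all large $N$. Suppose that $m_*\to\infty$, or that $L(x)\ne0$ whenever $\p(X_{\alpha^*}=x)>0$. Then for the algorithm \eqref{rule} both $R_{\widehat\alpha_N}$ and $\hE_{\widehat\alpha_N}$ tend to $Err(f^*)$ a.s.
\end{Cor}

{\it Proof}. Each training sample contains at least $N_y/4$ observations of stratum $y$. Hoeffding's inequality, a union bound over $k\le N$ and \eqref{S} show that $I^y_{\alpha^*,k}(x)\to\mu^y_{\alpha^*}(\{x\})$ a.s., uniformly in $k$. By \eqref{W}, almost surely for large $N$ every $f_{\alpha^*,k}$ coincides with $f^*$ on the cells where $L\ne0$. For such $N$ we have $R_{\alpha^*}=Err(f^*)$.

Next, $\hE_{\alpha^*}\to Err(f^*)$ a.s. If $m_*\to\infty$, this follows from Theorem~\ref{main} for the family $\{\alpha^*\}$. In the other case the fitted rules eventually equal the nonrandom function $f^*$ on all cells of positive probability, and we apply \eqref{bd}, \eqref{sum} and \eqref{red} to that function. Finally, by \eqref{oneside}, almost surely
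$$
Err(f^*)\le R_{\widehat\alpha_N}\le\hE_{\widehat\alpha_N}+o(1)\le\hE_{\alpha^*}+o(1)=Err(f^*)+o(1).\quad\square
$$

\vskip0.2cm
We conclude with the XOR-model of \cite{BK}. The factors are independent with values in $\{0,1,2\}$, and those with indices in $\alpha^*$ take these values with probabilities $1/4,1/2,1/4$. The probability $\p(Y=1|X)$ equals $\gamma\in(0,1)$ if $\sum_{i\in\alpha^*}X_i$ is odd, and zero otherwise. Take $\hw_{y,k}=w_y=1$. By Lemma~3 of \cite{BK}, $X_\alpha$ is independent of $Y$ unless $\alpha\supset\alpha^*$, so $R_\alpha=2$ for $\alpha\not\supset\alpha^*$. A direct calculation shows that $L$ is positive on the cells with odd sum and negative on the others, and that $Err(f^*)=2(1-\gamma)/(2-\gamma)<2$.

Suppose that \eqref{S} holds and $\alpha^*\in\mathcal{M}_N$ for all large $N$. Corollary~\ref{select} then shows that, almost surely, $\widehat\alpha_N\supset\alpha^*$ for all large $N$. This is true for every choice of $K$ between $2$ and $N_*$, and for competing collections of any size.

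\end{document}
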